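# Noise as Subspace Exploration: Sharp Rates for Full Gradient Restarts in LoRA Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

The method PESO-LoRA-R of Lou, Ye and Chen restarts a LoRA adapter from the rank-$r$ truncated SVD of a stochastic gradient. Its convergence proof assumes that the bias of this truncation dies out. We ask what happens at a fixed noise level, where the SVD eventually sees mostly noise. For Gaussian noise the assumption can be dropped, and we determine the resulting rate. Let the weights be $m\times n$, let $r\le\min\{m,n\}-2$, and let the noise covariance have condition number at most $\kappa\in[1,\infty]$. With the best constant stepsize, the worst-case squared gradient norm reached within $S$ restart steps is
$$\Theta\big(\min\{\kappa S^{-1/2},\ S^{-1/(D+2)}\}\big).$$
Here $D$ is the largest dimension of a space of real $(m-1)\times(n-1)$ matrices whose nonzero members all have rank at least $r$. We also show that adding Gaussian noise before the SVD gives the rate $S^{-1/2}$ under every symmetric noise of bounded variance.

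## 1 Introduction

Fine-tuning a pretrained weight matrix $W_0$ means approximately solving
$$\min_{W\in\mathbb R^{m\times n}}\ \ell(W).\tag{1}$$
LoRA (Hu et al., 2022) saves memory by restricting $W-W_0$ to rank $r$, and can therefore stop far from a stationary point of (1). Lou, Ye and Chen (2025) address this with a *full gradient restart*. Their algorithm PESO-LoRA-R periodically merges the adapter and reinitializes it from $P_r(\tilde G)$, the rank-$r$ truncated SVD of a stochastic gradient. They obtain the rate of SGD in the full parameter space.

That guarantee rests on their Assumption 4: the biases $\|\mathbb E P_r(\tilde G_k)-P_r(G_k)\|$ are square-summable against the stepsizes. They support it by pointing to full batches, large batches and randomized subspaces. None of these covers the SVD at a fixed batch size. In that regime the gradient shrinks while the noise persists, so the noise ends up choosing the subspace. This leads to the following question.

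> *When the noise chooses the subspace, do full gradient restarts still converge, and at what rate?*

**Contributions.** We answer the question at three levels.

**I. Perspective Level.** A noisy restart obeys the descent bound of a random-subspace step whose subspace is the top singular space of the noise alone. Only the bias at zero gradient enters this bound, and it drops out for symmetric noise.

**II. Theoretical Level.** For Gaussian noise we prove matching upper and lower bounds, jointly in the number of restarts and the condition number of the noise (Theorem 4.2). The cost of anisotropy is linear in $\kappa$ until it saturates at $S^{-1/(D+2)}$. Under degenerate noise, the source's rate can fail however the stepsizes and inner LoRA steps are tuned (Proposition 4.3).

**III. Algorithmic Level.** For finite $\kappa$, the algorithm analyzed in the source needs no modification. Its constant $\min\{m,n\}/r$ becomes $O(\kappa(m+n)/r)$. For Kronecker-factored noise, $\kappa$ is the condition number of the *better* factor. A dithered restart handles all symmetric noise.

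**Related Work.** The closest work is He et al. (2025), on GaLore (Zhao et al., 2024). They show that SVD-based subspace selection can stall forever under symmetric two-point noise confined to one block. They prove convergence for exact gradients, for batches growing with the horizon, and under isotropic-noise assumptions. We borrow their idea of hiding the gradient behind a noisy block. The general analysis of biased compression by Ajalloeian and Stich (2020) leaves a noise-dependent error floor. Other remedies change the algorithm, through random or unbiased projections (He et al., 2025; Pan et al., 2025; Li et al., 2026) or error feedback (Robert et al., 2024; Chen et al., 2025). Thomas (2026) finds no spectral gap at the truncation rank in language-model gradients, and our upper bounds need none. We know of no earlier convergence theorem for the plain truncated step under general anisotropic Gaussian noise.

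Symmetric noise is known to neutralize the bias of sign and clipping maps (Bernstein et al., 2019; Chen et al., 2020; Jakovetić et al., 2023), and Chen et al. (2020) also inject noise to reduce bias. Rank truncation raises a further issue, since it can discard a direction entirely.

Drori and Shamir (2020) prove stationarity lower bounds for SGD itself. Our lower bound adapts the ratchet of Büttiker (1987) and Landauer (1988), in which position-dependent noise drives a particle uphill. Matrix spaces with rank bounded below are a classical subject (Adams et al., 1965).

## 2 Noise as Exploration: A Perspective From Convexity

Throughout, $1\le r<\min\{m,n\}$. We write $\|\cdot\|$ for the Frobenius norm, $\sigma_j$ for singular values, and $E_{ij}$ for matrix units. The matrix $Z\in\mathbb R^{m\times n}$ has independent standard Gaussian entries. Constants $c,C>0$ depend only on $(m,n,r)$ and may change from line to line.

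### 2.1 Full Gradient Restart

Let $P_r(X)=U\Lambda V^\top$ be the rank-$r$ truncated SVD, with ties broken by a fixed measurable rule. We call $U,V$ the *top frames* of $X$. Cycle $s$ starts at $W_s$, observes $G_s+N_s$ with $G_s=\nabla\ell(W_s)$, and restarts at
$$\hat W_s=W_s-\eta P_r(G_s+N_s).\tag{2}$$
Inner Adam steps on the LoRA factors then lead from $\hat W_s$ to $W_{s+1}$. The source derives all of its guaranteed progress from (2) and treats the inner steps as a perturbation. We do the same.

### 2.2 Descent Along the Subspace of the Noise

Define the even convex function
$$h(X)=\tfrac12\|P_r(X)\|^2=\tfrac12\max_{U^\top U=I_r}\|U^\top X\|^2=\tfrac12\max_{V^\top V=I_r}\|XV\|^2 .$$
Using the top frames of $X$ as trial frames for $X+H$ gives
$$h(X+H)\ge h(X)+\langle P_r(X),H\rangle+\tfrac12\max\{\|U^\top H\|^2,\|HV\|^2\}.\tag{3}$$
In particular, $P_r(X)$ is a subgradient of $h$. Adding (3) for $H$ and $-H$ gives
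$$\Delta_H(X):=h(X+H)+h(X-H)-2h(X)\ge\max\{\|U^\top H\|^2,\|HV\|^2\}.\tag{4}$$

**Lemma 2.1 (Descent at a noisy restart).** *Let $\nabla\ell$ be $L$-Lipschitz, $G=\nabla\ell(W)$, and $\mathbb E\|P_r(N)\|^2\le\nu^2$. Put $J(G)=\mathbb E[h(G+N)-h(N)]$. Then*
$$\mathbb E\,\ell\big(W-\eta P_r(G+N)\big)\le\ell(W)-\eta(1-L\eta)J(G)+\tfrac12L\eta^2\nu^2.\tag{5}$$
*If $U,V$ are the top frames of $N$, then*
$$J(G)\ge\langle G,\mathbb EP_r(N)\rangle+\tfrac12\mathbb E\max\{\|U^\top G\|^2,\|GV\|^2\}.\tag{6}$$
*If $N$ is symmetric, meaning that $-N$ has the same law, then $J(G)=\frac12\mathbb E\Delta_G(N)$ and (6) holds without its first term.*

*Proof.* By (3) with $X=G+N$ and $H=-G$, we have $\mathbb E\langle G,P_r(G+N)\rangle\ge J(G)$. By definition, $\mathbb E\|P_r(G+N)\|^2\le\nu^2+2J(G)$. Inserting both into the smoothness inequality gives (5). Inequality (6) is (3) with $X=N$ and $H=G$. For symmetric $N$ we have $\mathbb Eh(N-G)=\mathbb Eh(N+G)$, and (4) applies. ∎

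We say that $N$ has **coverage** $\rho$ if its top frames satisfy $\mathbb E[UU^\top]\succeq\rho I_m$ or $\mathbb E[VV^\top]\succeq\rho I_n$. The last term of (6) is then at least $\rho\|G\|^2/2$.

## 3 Coverage: Practical Noise Models

One might expect the top frames of anisotropic noise to ignore weakly excited directions. The following deterministic inequality shows how far they must tilt toward any given direction. Both results of this section are proved in Appendix B.

**Lemma 3.1 (Leverage inequality).** *Let $a\in\mathbb R^m$ be a unit vector. Suppose $X'=(I-aa^\top)X$ has rank at least $r$, with top right singular vectors $w_1,\dots,w_r$. Then the top left frame $U$ of $X$ satisfies*
$$\|U^\top a\|^2\ge\frac{\omega}{1+\omega},\qquad \omega=\sum_{j=1}^r\frac{(a^\top Xw_j)^2}{\|X'w_j\|^2}.$$

The vectors $w_j$ are computed without the row $a^\top X$, so fresh randomness in that row produces coverage.

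**Proposition 3.2.**

*(a) Anisotropic noise. Let $N=\tilde YF$, where $\tilde Y\in\mathbb R^{m\times n}$ is centered Gaussian with covariance of condition number at most $\kappa<\infty$, and $F\in\mathbb R^{n\times n}$ is fixed with rank at least $r$. Then $N$ has coverage $\dfrac{r}{5\kappa(m+n)}$.*

*(b) Dithered restart. Let $Y$ be symmetric with $\mathbb E\|Y\|^2\le\nu_0^2$, where $\nu_0>0$. Let $N=Y+\tau Z$, with $Z$ independent of $Y$ and $\tau^2=\nu_0^2/(r(m+n))$. Then $N$ is symmetric, $\mathbb E\|P_r(N)\|^2\le7\nu_0^2$, and $N$ has coverage $\dfrac r{12(m+n)}$.*

Taking $F=I$ in (a) covers every nondegenerate centered Gaussian law. For $N=\Sigma_1^{1/2}Z\Sigma_2^{1/2}$ with both factors of rank at least $r$, part (a) and its transpose allow $\kappa=\min\{\operatorname{cond}\Sigma_1,\operatorname{cond}\Sigma_2\}$. Part (b) amounts to adding $\tau Z$ to the stochastic gradient before its SVD.

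## 4 Convergence Analysis

**Assumption 1.** The loss satisfies $\ell\ge\ell_\star$ and has an $L$-Lipschitz gradient. The iterates have finite second moments, and $\sum_{s<S}\mathbb E[\ell(W_{s+1})-\ell(\hat W_s)]\le\Gamma$ for some $\Gamma\ge0$.

Without inner steps, $\Gamma=0$. Under its Assumption 3 and its Adam schedule, the source proves this bound with $\Gamma$ independent of $S$.

**Assumption 2.** Conditionally on the past, $N_s$ has coverage $\rho>0$, $\mathbb E\|P_r(N_s)\|^2\le\nu^2$, and $\|\mathbb EP_r(N_s)\|\le\beta$. If the conditional laws are symmetric, we omit the last condition and set $\beta=0$.

**Theorem 4.1.** *Under Assumptions 1 and 2, for $0<\eta\le1/(2L)$,*
$$\frac1S\sum_{s<S}\mathbb E\|G_s\|^2\le\frac4\rho\left(\frac{2(\ell(W_0)-\ell_\star+\Gamma)}{\eta S}+L\nu^2\eta\right)+\frac{4\beta^2}{\rho^2}.$$

With the source's stepsize $\eta=S^{-1/2}$, both noise models of Proposition 3.2 give the rate $O(S^{-1/2})$, with no assumption on the truncation bias.

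To state the sharp result, let $\mathcal P_\kappa$ be the class of problems with the following properties:

- $\nabla\ell$ is $1$-Lipschitz and $\ell(W_0)-\inf\ell\le1$.
- Given the past, $N_s$ is centered Gaussian with covariance $\Sigma(W_s)$, and $\operatorname{tr}\Sigma\le1$.
- $\lambda_{\max}(\Sigma)\le\kappa\lambda_{\min}(\Sigma)$. This condition is void for $\kappa=\infty$.

For the restart iteration $W_{s+1}=\hat W_s$, define
$$\mathcal R_S(\kappa)=\inf_{\eta>0}\ \sup_{\mathcal P_\kappa}\ \min_{0\le s<S}\mathbb E\|G_s\|^2 .$$
Let $D$ be the largest dimension of a linear subspace of $\mathbb R^{(m-1)\times(n-1)}$ in which every nonzero matrix has rank at least $r$.

**Theorem 4.2 (Sharp rate).** *Let $S\ge1$ and $\kappa\in[1,\infty]$. If $D\ge3$ or $\kappa=\infty$, then*
$$c\min\Big\{\frac\kappa{\sqrt S},\ S^{-\frac1{D+2}}\Big\}\ \le\ \mathcal R_S(\kappa)\ \le\ C\min\Big\{\frac\kappa{\sqrt S},\ S^{-\frac1{D+2}}\Big\}.$$
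*The upper bound holds for every $D$, using $\eta=\frac12S^{-1/2}$. With inner steps satisfying Assumption 1, it holds with $C(1+\Gamma)$ in place of $C$.*

**Remark 1 (The value of $D$).** For $m\le n$,
$$(m-r)(n-r)\le D\le(m-r)(n-1).$$
The matrices of rank below $r$ form an algebraic cone of codimension $(m-r)(n-r)$, and a generic subspace of that dimension meets it only at zero. This gives the left inequality. The right one holds because a nonzero member of the subspace cannot vanish on $m-r$ prescribed rows.

Thus $D\ge4$ whenever $r\le\min\{m,n\}-2$, and $D=(m-1)(n-1)$ for $r=1$. For $m=n=r+1$, write $r$ as $2^{4a+b}$ times an odd number, with $0\le b\le3$. Then $D$ is the Radon–Hurwitz number $8a+2^b$ (Adams et al., 1965). For example, $\mathcal R_S(\infty)$ has order $S^{-1/10}$ for rank 8 in a $9\times9$ layer, and order $S^{-1/3}$ for rank 9 in a $10\times10$ layer.

Finally, exploitation cannot remove the slowdown.

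**Proposition 4.3.** *There are a convex quadratic loss and a fixed additive Gaussian noise with the following property. For every $S$ there is a starting point, giving a problem in $\mathcal P_\infty$, from which PESO-LoRA-R satisfies $\|\nabla\ell\|^2\ge cS^{-2/D}$ throughout its first $S$ cycles with probability at least $1/2$. This holds for the source's Algorithm 2 and its analysis version, with arbitrary restart stepsizes, cycle lengths and inner learning rates.*

## 5 Conclusions and Limitations

Under Gaussian noise, full gradient restarts converge without a vanishing truncation bias, because the noise explores the subspaces. The worst-case speed is determined by the condition number of the noise and by the invariant $D$.

The matching lower bound concerns restart steps with a constant stepsize. It uses a covariance that varies with $W$, and its constants depend on the dimensions. For general schedules and inner loops we prove only Proposition 4.3. We do not determine the dependence on finite $\kappa$ when $D\le2$. For asymmetric noise, Theorem 4.1 retains an error floor. We report no experiments and do not analyze the source's smoothing heuristics.

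## Appendix A. Synthetic Example of Restart Deficiency

Take a subspace attaining $D$, and let $k\ge r$ be the largest rank in it. After multiplying on both sides by fixed invertible matrices, we may assume that one member has $k$ distinct nonzero singular values. Then almost every member does. Indeed, the monic polynomial with roots $\sigma_1^2,\dots,\sigma_k^2$ has coefficients polynomial in the matrix, and neither its constant term nor its discriminant vanishes identically.

Pad these matrices with a zero first row and column, and call the resulting space $\mathcal V\subset\mathbb R^{m\times n}$. Let $Y$ be standard Gaussian on $\mathcal V$. Compactness of the unit sphere and boundedness of the Gaussian density give $c_0>0$ such that
$$\sigma_r(X)\ge c_0\|X\|,\qquad \Pr(\|X+Y\|\le\lambda)\le C\lambda^D\qquad(X\in\mathcal V,\ \lambda>0).\tag{7}$$

*Proof of Proposition 4.3.* Take $\ell(W)=\frac12W_{11}^2$, independent copies of $Y/\sqrt D$ as noise, and $W_0=\epsilon E_{11}$ with $\epsilon=cS^{-1/D}$. By (7) and a union bound, for small $c$ all $S$ restart noises have $\sigma_r>\epsilon$ with probability at least $1/2$.

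Work on this event. Every stochastic gradient $\tilde G$ is block diagonal, with upper block $W_{11}$. While $W_{11}=\epsilon$, a restart selects only the lower block. The new factor $A$ then has a zero first row, and $B$ has a zero first column. The same entries vanish in the inner gradients $\tilde GB^\top$ and $A^\top\tilde G$. Adam and AdamW act entrywise from zero initial states, so these entries stay zero. By induction, $W_{11}=\epsilon$ throughout. ∎

## Appendix B. Coverage: Proofs for Section 3

*Proof of Lemma 3.1.* Put
$$\pi(X)=\prod_{j\le r}\sigma_j(X)^2=\max_{T^\top T=I_r}\det(T^\top X^\top XT),$$
where the second equality follows from eigenvalue interlacing. With $x=X^\top a$ we have $X^\top X=X'^\top X'+xx^\top$.

Using $T=(w_1,\dots,w_r)$ for $X$, the matrix determinant lemma gives $\pi(X)\ge\pi(X')(1+\omega)$. Next use the top right frame $V$ of $X$ as a trial frame for $X'$. Since $V^\top x=\Lambda U^\top a$,
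$$\pi(X')\ge\det(\Lambda^2-\Lambda U^\top aa^\top U\Lambda)=\pi(X)\,(1-\|U^\top a\|^2).$$
As $\pi(X')>0$, the two inequalities give $1-\|U^\top a\|^2\le1/(1+\omega)$. ∎

*Proof of Proposition 3.2.* In both cases we may write $N=\tilde YF$ with $\tilde Y=Y+\tau Z$, where in this proof $Y$ denotes a random matrix independent of $Z$. In (a), $\tau^2$ is the smallest eigenvalue of the covariance. In (b), $F=I$.

Fix a unit vector $a$ and put $\Pi=I-aa^\top$. Since $\tilde Y$ has a density, $\Pi N$ has rank at least $r$ almost surely. Let $w_j$ be its top right singular vectors, and let $\hat w_j=Fw_j/\|Fw_j\|$. By Cauchy–Schwarz, the quantity $\omega$ of Lemma 3.1 is at least $\zeta^2/A$, where
$$\zeta=\sum_{j\le r}|a^\top\tilde Y\hat w_j|,\qquad A=\sum_{j\le r}\|\Pi\tilde Y\hat w_j\|^2 .$$

Condition on $(Y,\Pi Z)$. This fixes $A$ and the $\hat w_j$, while $g=Z^\top a$ remains standard Gaussian. Shifting a centered Gaussian cannot increase the probability of a symmetric convex set (Anderson, 1955). Hence $\zeta$ conditionally dominates $\zeta_0=\tau\sum_j|\langle g,\hat w_j\rangle|$ in distribution. We have $\mathbb E\zeta_0=r\tau\sqrt{2/\pi}$ and $\mathbb E\zeta_0^2\le r^2\tau^2$. Lemma 3.1 and Cauchy–Schwarz now give
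$$\mathbb E\|U^\top a\|^2\ge\mathbb E\frac{\zeta_0^2}{A+\zeta_0^2}\ge\frac{(2/\pi)\,r^2\tau^2}{\mathbb EA+r^2\tau^2}.\tag{8}$$

The standard bounds $\mathbb E\|Z\|_{\rm op}\le\sqrt m+\sqrt n$ and $\operatorname{Var}\|Z\|_{\rm op}\le1$ give $\mathbb E\|Z\|_{\rm op}^2\le\frac52(m+n)$. Also $r\le(m+n)/2$.

In (a), adding an independent centered Gaussian turns $\tilde Y$ into $\sqrt\kappa\,\tau Z$ in law. By Jensen's inequality, $\mathbb EA\le r\,\mathbb E\|\tilde Y\|_{\rm op}^2\le\frac52r\kappa\tau^2(m+n)$. So (8) is at least $2r/(3\pi\kappa(m+n))$, which proves (a).

In (b), the $\hat w_j$ are orthonormal, so $A\le\|P_r(N)\|^2$. Since $X\mapsto\|P_r(X)\|$ is a norm,
$$\mathbb E\|P_r(N)\|^2\le(1+\sqrt{5/2})^2\nu_0^2\le7\nu_0^2.$$
So (8) is at least $4r/(15\pi(m+n))$, which proves (b). ∎

## Appendix C. Non-asymptotic Rates: Proofs of the Upper Bounds

*Proof of Theorem 4.1.* Let $J_s$ be $J(G_s)$, computed with the conditional law of $N_s$. Sum (5), then use Assumption 1 and $1-L\eta\ge\frac12$:
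$$\frac1S\sum_{s<S}\mathbb EJ_s\le\frac{2(\ell(W_0)-\ell_\star+\Gamma)}{\eta S}+L\nu^2\eta.\tag{9}$$
By (6), $J_s\ge\frac\rho2\|G_s\|^2-\beta\|G_s\|\ge\frac\rho4\|G_s\|^2-\beta^2/\rho$. Substituting this into (9) proves the theorem. ∎

Inequality (9) does not use coverage. The next two lemmas bound $J$ from below when coverage fails.

**Lemma C.1.** *Let $t=\|G\|_{\rm op}>0$, with left and right singular vectors $a,b$. Put $N^\circ=(I-aa^\top)N(I-bb^\top)$. If $\sigma_r(N^\circ)\le t/4$, then $\Delta_G(N)\ge t^2/4$.*

*Proof.* Let $U,V$ be the top frames of $N$. By (4), $\Delta_G(N)\ge t^2\max\{\|U^\top a\|^2,\|V^\top b\|^2\}$. We may therefore assume that both norms are at most $\frac12$.

Put $a_\perp=(I-UU^\top)a$ and $b_\perp=(I-VV^\top)b$. For $z\in\mathbb R^r$ define
$$x=Uz-\frac{a^\top Uz}{\|a_\perp\|^2}a_\perp,\qquad y=Vz-\frac{b^\top Vz}{\|b_\perp\|^2}b_\perp .$$
Then $x\perp a$ and $y\perp b$. The two corrections are orthogonal to $U$ and $V$ respectively, and have norm at most $\|z\|/\sqrt3$. Hence
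$$x^\top N^\circ y=x^\top Ny\ge\big(\sigma_r(N)-\tfrac13\sigma_{r+1}(N)\big)\|z\|^2\ge\tfrac12\sigma_r(N)\|x\|\|y\|.$$
The vectors $y$ form an $r$-dimensional space, so $\sigma_r(N)\le2\sigma_r(N^\circ)\le t/2$.

Choose an orthonormal $r$-frame $U'$ whose span contains $a$ and the first $r-1$ columns of $U$. Using it as a trial frame for $N\pm G$ gives
$$\Delta_G(N)\ge\|U'^\top N\|^2+\|U'^\top G\|^2-2h(N)\ge t^2-\sigma_r(N)^2\ge\tfrac34t^2.\qquad∎$$

**Lemma C.2.** *If $N$ is centered Gaussian with $\mathbb E\|N\|^2\le1$, then $J(G)\ge c\|G\|^2\min\{1,\|G\|\}^D$.*

*Proof.* Assume $G\ne0$. We use a Crofton-type averaging over random subspaces. Write $N^\circ=Tz$, where $z$ is standard Gaussian in $\mathbb R^{mn}$ and $T$ is a linear contraction into $a^\perp\otimes b^\perp\cong\mathbb R^{(m-1)\times(n-1)}$. Sample $\theta=z/\|z\|$ by choosing a uniform $(D+1)$-dimensional subspace, and then a uniform unit vector in it.

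Every such subspace contains a unit vector $\theta_0$ with $\operatorname{rank}(T\theta_0)<r$, since otherwise its image would contradict the maximality of $D$. For $\lambda\le1$, the cap $\|\theta-\theta_0\|\le\lambda$ has conditional probability at least $c\lambda^D$. On this cap, $\sigma_r(T\theta)\le\lambda$. The independent event $\|z\|\le1$ has probability at least $c$. Therefore $\Pr(\sigma_r(N^\circ)\le\lambda)\ge c\lambda^D$.

Take $\lambda=\min\{1,t/4\}$ and apply Lemma C.1. The claim follows from $J(G)=\frac12\mathbb E\Delta_G(N)$, $\Delta_G\ge0$ and $t\ge c\|G\|$. ∎

*Proof of the upper bound in Theorem 4.2.* With $\eta=\frac12S^{-1/2}$, the right side of (9) is at most $C(1+\Gamma)S^{-1/2}$.

For finite $\kappa$, Lemma 2.1 and Proposition 3.2(a) give $\|G_s\|^2\le C\kappa J_s$. This also holds when $\Sigma=0$, since then $J_s=h(G_s)$. The first bound follows.

For any $\kappa$ and $\delta\in(0,1]$, Lemma C.2 gives $\|G_s\|^2\le\delta^2+C\delta^{-D}J_s$. Choosing $\delta^2=S^{-1/(D+2)}$ gives the second bound. ∎

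## Appendix D. Sharpness: Proof of the Lower Bound

The proof has three parts. We first bound the drift along a direction hidden behind the noise of Appendix A. We then handle large stepsizes and bounded $\kappa$. Finally, we build a ratchet that cancels the progress made along the hidden direction.

We keep $\mathcal V$, $Y$ and $c_0$ from Appendix A, with $Z$ independent of $Y$. For $\tau>0$, put $h_\tau(X)=\mathbb Eh(X+\tau Z)$. Then $\nabla h_\tau(X)=\mathbb EP_r(X+\tau Z)$. Differentiating the Gaussian density gives $\partial_{ij}\nabla h_\tau(X)=\tau^{-1}\mathbb E[Z_{ij}P_r(X+\tau Z)]$, so
$$\|\nabla^2h_\tau(X)\|\le C(\|X\|+\tau)/\tau.\tag{10}$$

### D.1 Drift Along the Hidden Direction

**Lemma D.1.** *Let $t\in(0,1]$, $\tau\in[0,1]$ and $Y_0\in\mathcal V$. Put $X_t=tE_{11}+Y_0+Y+\tau Z$ and $p_t=[P_r(X_t)]_{11}$. If $\tau=0$ or $D\ge3$, then*
$$\mathbb Ep_t\le Ct(\tau^2+t^D).$$

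*Proof.* Put $y=\|Y_0+Y\|$ and $w=\tau\|Z\|$, and define $X_0,p_0$ by setting $t=0$. Since $P_r(X)=XVV^\top$, the entry $p_t$ is bounded by the norm of the first row of $X_t$. Thus $|p_t|\le t+w$ and $|p_0|\le w$.

*Case $\tau=0$.* Here $p_t=0$ whenever $c_0y>t$. The claim follows from (7).

*Case $0<\tau\le t$.* Negating the first row preserves the law of $X_0$, and ties have probability zero. Hence $\mathbb Ep_0=0$, and it suffices to bound the mean of $d=p_t-p_0$. Monotonicity of subgradients gives $d\ge0$.

Let $\mathcal G=\{y\ge C_1t(1+\|Z\|)^4\}$, with $C_1$ a large constant. Conditioning on $Z$ and using (7) gives $\mathbb E[d;\mathcal G^c]\le Ct^{D+1}$. On $\mathcal G$,
$$\sigma:=\min\{\sigma_r(X_0),\sigma_r(X_t)\}\ge c_0y-t-w\ge c_0y/2\ge2t .$$

Write $P=P_r(X_t)=U\Lambda V^\top$ and $P_0=P_r(X_0)$. Let $e$ denote the first basis vector in either dimension. The vectors $b=X_0^\top e$ and $b'=X_0e$ have norm at most $w$. From
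$$\Lambda U^\top e=V^\top(b+te),\qquad\Lambda V^\top e=U^\top(b'+te)$$
we get $\max\{\|U^\top e\|,\|V^\top e\|\}\le w/(\sigma-t)\le2w/\sigma$.

The pseudoinverses satisfy $P=X_tP^+X_t$ and $P_0=X_0P_0^+X_0$. Therefore $p_0=b^\top P_0^+b'$, and
$$b^\top P^+b'=p_t-t\|U^\top e\|^2-t\|V^\top e\|^2+t^2e^\top P^+e .$$
The last three terms total at most $10tw^2/\sigma^2$ in absolute value. For matrices of equal rank, Wedin (1973) gives
$$\|P^+-P_0^+\|_{\rm op}\le2\|P^+\|_{\rm op}\|P_0^+\|_{\rm op}\|P-P_0\|_{\rm op}.$$
Consequently,
$$d\le\frac{w^2}{\sigma^2}\big(2\|P-P_0\|+10t\big).\tag{11}$$

We bound $\|P-P_0\|$ by convexity, which needs no spectral gap. For any $H$, inequality (3) gives
$$h(X_0+H)\ge h(X_t)+\langle P,H\rangle-tp_t,\qquad h(X_t)\ge h(X_0)+tp_0,\qquad h(X_0-H)\ge h(X_0)-\langle P_0,H\rangle .$$
Adding these yields $\langle P-P_0,H\rangle\le td+\Delta_H(X_0)$. Take $H=\pm\delta E_{ij}$ with $\delta=t(\tau/y)^{3/2}$, and sum over the entries:
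$$\delta\|P-P_0\|\le mn\,td+\Xi,\qquad\Xi:=\sum_{i,j}\Delta_{\delta E_{ij}}(X_0)\ge0.\tag{12}$$
On $\mathcal G$, for $C_1$ large,
$$\frac{2w^2}{\sigma^2}\cdot\frac{mn\,t}{\delta}\le\frac{8mn}{c_0^2}\|Z\|^2\sqrt{\tau/y}\le\frac12 .$$
Substituting (12) into (11) therefore gives $d\le\Xi/t+Ctw^2/y^2$ on $\mathcal G$.

The event $\mathcal G$ is contained in $\{y\ge t\}$, where $\delta,\tau\le y$. There, (10) gives $\mathbb E[\Xi\mid Y]\le C\delta^2y/\tau=Ct^2\tau^2/y^2$. Since $D\ge3$, (7) implies $\mathbb Ey^{-2}\le C$. Thus $\mathbb E[d;\mathcal G]\le Ct\tau^2$, which settles this case.

*Case $t<\tau$.* Let $\varphi(x)$ be the mean of $[P_r(X_0)]_{11}$ when the $(1,1)$ entry of $X_0$ is replaced by $x$. It is nondecreasing, and by the row symmetry it is odd almost everywhere. Hence $\varphi\ge0$ on $(0,\infty)$. With $\gamma_\tau$ the density of $\mathcal N(0,\tau^2)$,
$$\mathbb Ep_t=2e^{-t^2/(2\tau^2)}\int_0^\infty\varphi(x)\gamma_\tau(x)\sinh(xt/\tau^2)\,dx .$$
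Since $\sinh(xt/\tau^2)\le(t/\tau)\sinh(x/\tau)$, we obtain $\mathbb Ep_t\le2(t/\tau)\,\mathbb Ep_\tau$. By the previous case, this is at most $Ct\tau^2$. ∎

### D.2 Two Quadratic Examples

**Lemma D.2.** *For every $\eta>0$, some problem in $\mathcal P_1$ has*
$$\min_{s<S}\mathbb E\|G_s\|^2\ge c\max\{\min\{\eta,1\},\,S^{-1/2}\}.$$

*Proof.* Suppose $\eta\ge S^{-1/2}$. Take $\ell=\frac12\|W\|^2$, $\|W_0\|=1$ and $N=Z/\sqrt{mn}$. Write $P=P_r(W+N)$ for fixed $W$.

We have $\|\mathbb EP\|\le C\|W\|$. For $\|W\|\le1$ this follows from (10) and $\nabla h_\tau(0)=0$, and otherwise from $\mathbb E\|P\|\le\|W\|+1$. Applying (3) twice gives
$$\mathbb E\langle N,P\rangle\ge\mathbb Eh(W+N)-h(W)\ge r/(2m).$$
By Cauchy–Schwarz, $\mathbb E\|P-\mathbb EP\|^2\ge c$. So $e_s=\mathbb E\|W_s\|^2$ obeys $e_{s+1}\ge(1-C\eta)_+^2e_s+c\eta^2$. Since $(1-C\eta)_+^2\ge1-2C\eta$, induction gives $e_s\ge\min\{1,c/(2C)\}\min\{\eta,1\}$.

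Suppose instead $\eta<S^{-1/2}$. Take no noise, $\ell=\frac\lambda2W_{11}^2$ with $\lambda=\frac12S^{-1/2}$, and $W_0=\sqrt{2/\lambda}\,E_{11}$. Then $\|G_s\|^2=2\lambda(1-\eta\lambda)^{2s}\ge\lambda/2$ for $s<S$. ∎

### D.3 The Ratchet

Put
$$\varrho=\min\{\kappa S^{-1/2},S^{-1/(D+2)}\}\le1,\qquad\epsilon^2=c_1\varrho,\qquad\tau^2=2/\kappa,$$
where $c_1\le1$ is a small constant, and $\tau=0$ if $\kappa=\infty$. Lemma D.2 gives the required bound $c\varrho$ whenever $\eta$ or $\tau$ exceeds any fixed positive constant. We may therefore assume that $\eta,\tau,\epsilon$ are all below a sufficiently small constant. Below, $o(1)$ tends to zero with $(\eta,\tau,\epsilon)$, uniformly in $W$.

**Construction.** Summing $\mathbb E[\langle Q,Y\rangle\langle Q,P_r(Y)\rangle]$ over an orthonormal basis of $\mathcal V$ gives $\mathbb E\|P_r(Y)\|^2>0$. So we can fix a unit matrix $Q\in\mathcal V$ with
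$$\mu:=\mathbb E[\langle Q,Y\rangle\langle Q,P_r(Y)\rangle]>0,\qquad v:=\mathbb E\langle Q,P_r(Y)\rangle^2>0 .$$
Define $\Phi$, $\varsigma>0$ and $R$, with $R(0)=0$, by
$$\Phi(u)=u+\tfrac12(1-\cos u),\qquad\varsigma(u)^2=\varsigma_0^2(2+\cos u),\qquad R'(u)=\frac{v\varsigma_0^2}{4\mu}\cdot\frac{(2+\cos u)\cos u-\frac1{12}}{1+\frac12\sin u}.$$
Fix $\varsigma_0>0$ so small that $\varsigma_0^2\le1/(6mn)$ and $|R''|\le\frac12$. Direct substitution gives
$$-\mu\Phi'R'+\tfrac12v\varsigma^2\Phi''=v\varsigma_0^2/48.\tag{13}$$
Over one period, $\int\cos u/\Phi'=0$, $\int\cos^2u/\Phi'\ge2\pi/3$, and $\int1/\Phi'\le4\pi$. Hence $R'$ has a positive mean $\bar R$. The function $R-\bar R\Phi$ is periodic, and so is bounded.

With $u=\langle Q,W\rangle/\sqrt\eta$, set
$$\ell_0(W)=\epsilon W_{11}+\eta R(u),\qquad N=\varsigma(u)(Y+\tau Z),\qquad W_0=0 .$$
The noise has total variance at most $1$. For finite $\kappa$, its condition number is $1+\kappa/2\le\kappa$.

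The actual loss is $\ell=\phi\circ\ell_0$, where $\phi(0)=0$ and $\phi'(x)=\min\{1,(x+\frac32)_+\}$. Thus $\phi\ge-1$, and $\phi(x)=x$ for $x\ge-\frac12$. We have
$$\nabla\ell_0=\epsilon E_{11}+fQ,\qquad f=\sqrt\eta\,R'(u).$$
The Lipschitz constant of $\nabla\ell$ is at most $\sup\|\nabla\ell_0\|^2+\sup|R''|\le1$. So the problem lies in $\mathcal P_\kappa$.

We analyze the iteration on $\ell_0$. With the same noise, it agrees with the iteration on $\ell$ as long as $\ell_0\ge-\frac12$.

**One step.** Let $P=P_r(\epsilon E_{11}+fQ+N)$, $p=P_{11}$ and $q=\langle Q,P\rangle$. The step changes $W_{11}$ by $-\eta p$ and $u$ by $-\sqrt\eta\,q$. The truncation is almost surely unique. For $\tau>0$ its argument has a density. For $\tau=0$, the nonzero singular values of the lower block are almost surely distinct and different from $\epsilon$.

Fix $\varsigma$ and regard $\mathbb Eq$ as a function of $f$. It vanishes at $f=0$, because negating every row except the first preserves the law of the argument and negates $q$. Differentiating the Gaussian density along $Q$ gives
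$$\partial_f\mathbb Eq=\varsigma^{-1}\mathbb E[\langle Q,Y\rangle q].$$
Almost surely $\sigma_r(Y)>\sigma_{r+1}(Y)$, so $P_r$ is continuous at $Y$. Also $\varsigma\in[\varsigma_0,\sqrt3\varsigma_0]$. Homogeneity and dominated convergence therefore give
$$\mathbb Eq=(\mu+o(1))f,\qquad\mathbb Eq^2=v\varsigma^2+o(1),\qquad\mathbb E\|P\|^3\le C .$$
By Taylor's formula and (13),
$$\mathbb E[\Phi(u-\sqrt\eta\,q)-\Phi(u)]=\eta\big(v\varsigma_0^2/48+o(1)\big).$$
Lemma D.1, with $t=\epsilon/\varsigma$ and $Y_0=fQ/\varsigma$, gives $\mathbb Ep\le C\epsilon(\tau^2+\epsilon^D)$.

Define $\Psi(W)=\epsilon W_{11}+\eta\bar R\,\Phi(u)$. Then $\Psi(W_0)=0$ and $|\Psi-\ell_0|\le C\eta\le\frac18$. Let $M_s$ and $V_s$ be the conditional mean and variance of $\Psi(W_{s+1})-\Psi(W_s)$. The estimates above give
$$M_s\ge c\eta^2-C\eta\,\epsilon^2(\tau^2+\epsilon^D),\qquad V_s\le C\eta^2(\epsilon^2+\eta)=o(1)\,\eta^2 .$$
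By the choice of $\epsilon$,
$$\epsilon^2(\tau^2+\epsilon^D)\le c_1\big(2\varrho/\kappa+\varrho^{(D+2)/2}\big)\le3c_1S^{-1/2}.$$
The constants $c,C$ do not depend on $c_1$. So for $c_1$ small,
$$M_s-4V_s\ge c\eta^2-Cc_1\eta S^{-1/2}\ge-\frac{Cc_1^2}S\ge-\frac1{8S}.\tag{14}$$

**The whole trajectory.** The inequality of Dubins and Savage (1965) states that a martingale $\mathcal M$ started at zero, with conditional increment variances $V_j$, satisfies
$$\Pr\Big(\exists s:\ \mathcal M_s\ge a+b\sum_{j<s}V_j\Big)\le\frac1{1+ab}\qquad(a,b>0).$$
Apply it to $\mathcal M_s=\sum_{j<s}M_j-\Psi(W_s)$ with $a=\frac14$ and $b=4$. By (14), with probability at least $\frac12$ we have $\Psi(W_s)\ge-\frac38$ for all $s<S$.

On this event $\ell_0(W_s)\ge-\frac12$ for all $s<S$, so the two iterations agree. Since $E_{11}\perp Q$, we have $\|\nabla\ell(W_s)\|\ge\epsilon$ there. Hence
$$\min_{s<S}\mathbb E\|G_s\|^2\ge\frac{\epsilon^2}2=\frac{c_1}2\min\{\kappa S^{-1/2},\,S^{-1/(D+2)}\}.$$
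Together with Lemma D.2, this covers every $\eta>0$ and completes the proof of Theorem 4.2. ∎
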